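# Minimizing Residual Correlation Through Balanced Factor Adjustment, with Application to Signal Proportion Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor adjustment subtracts common factors from $m$ correlated test statistics and standardizes what remains. We ask how weakly correlated the standardized residuals can be made with $k$ factors. Principal factors can fail for every $k$, even in an exact one-factor model. We introduce balanced factors, obtained by rescaling the variables and clipping eigenvalues. For every positive definite correlation matrix, at most $k$ balanced factors leave a residual correlation matrix with largest eigenvalue at most $m/(k+1)$, and this bound is exactly sharp in the worst case. For each individual matrix, a simple iteration comes within a factor $2+\epsilon$ of the best possible choice of $k$ factors. No incoherence, eigengap or condition number is assumed. The resulting loadings are automatically incoherent, so the factors can be estimated in the presence of signals of any size. For randomly located signals, this gives a proportion estimator that is consistent under the best condition previously stated for observed principal factors.

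*Keywords*: Eigenvalue clipping, Estimation consistency, Factor analysis, Lower bound estimators, Matrix scaling, Sparse inference

## 1 Introduction

Test statistics in genomics, imaging and spatial studies are rarely independent. A common remedy is to subtract a few shared factors before counting or selecting signals. We study this remedy in the model
$$X=(X_1,\dots,X_m)^T\sim N(\mu,\Sigma),\tag{1}$$
where $\Sigma$ is a known positive definite correlation matrix. The signals are indexed by $I_1=\{i:\mu_i\neq0\}$. Their number is $s=|I_1|$ and their proportion is $\pi=s/m$.

A *$k$-factor adjustment* is a decomposition
$$\Sigma=LL^T+A,\qquad L\in\mathbb R^{m\times k},\quad A\succeq0,\quad A_{ii}>0\ \text{ for all } i,\tag{2}$$
where $L$ may have zero columns. It represents $X$ as $\mu+LW+K$, with independent $W\sim N(0,I_k)$ and $K\sim N(0,A)$. Let $b_i^T$ be the $i$th row of $L$ and put $a_i=A_{ii}^{-1/2}$. The adjusted statistics $Z_i=a_i(X_i-b_i^TW)$ have means $a_i\mu_i$ and correlation matrix $\tilde\Sigma=(a_ia_jA_{ij})$. An adjustment helps when the amplifications $a_i$ are large and the dependence in $\tilde\Sigma$ is weak.

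Fan, Han and Gu (2012) take $L$ from the leading principal components, which makes $A$ small. Bai and Jeng (2025) use this adjustment to estimate $\pi$, and they point out that a small $A$ does not make $\tilde\Sigma$ weakly dependent. In two of their six examples, adjustment increases the overall dependence. They leave the choice of $k$ open. Their observation suggests a question that comes before the choice of $k$:

> *How small can the residual correlation be made with $k$ factors, and which factors achieve this?*

Writing $\|\cdot\|$ for the operator norm, we study
$$\tau_k(\Sigma)=\inf\{\|\tilde\Sigma\|:\ \tilde\Sigma\text{ arises from a $k$-factor adjustment of }\Sigma\}.\tag{3}$$
With $A$ in place of $\tilde\Sigma$, the Eckart–Young theorem would solve the problem. The difficulty in (3) is that the standardization depends on the factors.

The factor analysis literature mostly asks for a diagonal residual. Finding the fewest factors that achieve this is NP-hard (Tunçel, Vavasis and Xu, 2022). Recovery guarantees for convex and spectral methods assume incoherent loadings (Saunderson et al., 2012; Zhang, Cai and Wu, 2022; Li and Shkolnik, 2024). Diagonal rescaling is a familiar device in this area. Kao and Van Roy (2013) combine it with eigenvalue thresholding in a penalized likelihood, and Kelner et al. (2024) use it to repair the Lasso under latent factors. We know of no earlier guarantee for (3) that holds for all matrices.

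The closest mathematical precedent is radial isotropy (Tyler, 1987; Barthe, 1998; Forster, 2002). Any $m$ vectors in general position in $\mathbb R^r$, with $r\le m$, can be linearly transformed and normalized so that their Gram matrix has norm $m/r$. This corresponds to our worst-case upper bound for a generic $\Sigma$ of rank $k+1$. Our construction is a truncated form of that scaling, which alters only $k$ directions of a full-rank matrix. Reweighting to reduce coherence also appears in Cohen et al. (2015).

This paper gives three main results.

- For every $\Sigma$ and $k$, we compute an adjustment with at most $k$ factors and $\|\tilde\Sigma\|\le(2+\epsilon)\tau_k(\Sigma)$.
- The worst case is exactly $\sup_\Sigma\tau_k(\Sigma)=m/(k+1)$. For the mean absolute correlation, the worst case has order $k^{-1/2}$.
- The new factors can be estimated from $X$ with no further condition on $\Sigma$. For randomly located signals, one proportion estimator obtains the amplification of every adjustment with $o(m/\log^4m)$ factors.

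Section 2 reviews principal factors and lower bound estimators. Section 3 develops balanced factors, and Section 4 treats their estimation. Section 5 evaluates some examples and Section 6 concludes. All proofs are in the Appendix.

## 2 Principal factors and lower bound estimators

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Sigma$. The principal factor approximation (PFA) puts the first $k$ terms of the spectral decomposition into $LL^T$. Hence $\|A\|=\lambda_{k+1}\le m/(k+1)$.

Lower bound estimators of $\pi$ count the statistics beyond a threshold, then subtract the null expectation and a bound on the null fluctuation. They were introduced by Meinshausen and Rice (2006) and extended to dependent statistics by Jeng (2023). Bai and Jeng (2025) apply them to $Z$, with the calibrations
$$\pi=m^{-\gamma},\qquad \mu_i=\sqrt{2h\log m}\ \ (i\in I_1),\qquad \bar\rho(\tilde\Sigma):=\frac1{m^2}\sum_{i,j}|\tilde\Sigma_{ij}|=m^{-\tilde\eta},$$
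where $\gamma\in(0,1)$ is fixed. Their Theorem 3.1 treats $W$ as observed and gives the sufficient condition
$$a_{\min}^2h>[\gamma-(\tilde\eta-\gamma)_+]_+.\tag{4}$$
Since $\tilde\eta\le1$, the right side is at least $[2\gamma-1]_+$.

When $W$ is estimated, their consistency results use a condition (C2), which requires
$$\sup_{\|u\|_2=1}m^{-1}\#\{i:|b_i^Tu|\le d\}\to0$$
for a constant $d>0$. This cannot hold when $k\ge2$. Indeed $\|b_i\|_2\le1$, so a point $u$ drawn uniformly from a great circle satisfies $|b_i^Tu|\le d$ with probability bounded below in terms of $d$ alone. The case of several estimated factors therefore needs a different argument.

The two measures of residual dependence are related by
$$(\|\tilde\Sigma\|/m)^2\le\bar\rho(\tilde\Sigma)\le(\|\tilde\Sigma\|/m)^{1/2}.\tag{5}$$
The first inequality follows from $\tilde\Sigma_{ij}^2\le|\tilde\Sigma_{ij}|$. The second follows from Cauchy–Schwarz and $\|\tilde\Sigma\|_F^2\le m\|\tilde\Sigma\|$.

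## 3 Minimizing residual correlation

We first show that no choice of $k$ makes principal factors reliable. We then construct balanced factors and compare them with all other adjustments.

### 3.1 Analyzing the residuals of principal factors

**Proposition 3.1.** *The following hold for every $1\le k<m$ at which the PFA residual variances are positive.*

*(i) Let $\Sigma=vv^T+\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^m)$, where $v_i=\sqrt{1-\epsilon^i}$ and $\epsilon=\epsilon_m>0$ is small enough. Then $\tau_1(\Sigma)=1$, but PFA gives $\|\tilde\Sigma\|\ge m-k$.*

*(ii) Let $m=2n+1$, let $\omega_1,\dots,\omega_m$ be equally spaced angles on the circle, and let $\Sigma_{ij}\propto\sum_{l=-n}^n2^{-|l|}\cos l(\omega_i-\omega_j)$. Then PFA gives $\|\tilde\Sigma\|\ge m/8$, and hence $\bar\rho(\tilde\Sigma)\ge1/64$.*

The two failures have different causes. In (i), principal components spread the errors of the noisier variables over the more precise ones. In (ii), a smooth stationary field, removing a component completely allows the next few to dominate. These causes suggest weighting the variables and removing each factor only in part.

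### 3.2 Dependence adjustment via balanced factors

Fix a level $\tau>1$. For a positive diagonal matrix $D=\operatorname{diag}(a_1,\dots,a_m)$, write
$$\Gamma=D\Sigma D=\sum_{j=1}^m\nu_ju_ju_j^T,\qquad \Gamma\wedge\tau=\sum_{j=1}^m\min(\nu_j,\tau)\,u_ju_j^T,$$
with $\nu_1\ge\dots\ge\nu_m$ and orthonormal $u_j$. Let $k$ be the number of eigenvalues strictly above $\tau$. Then
$$L=D^{-1}\big(\sqrt{\nu_1-\tau}\,u_1,\dots,\sqrt{\nu_k-\tau}\,u_k\big),\qquad A=D^{-1}(\Gamma\wedge\tau)D^{-1}\tag{6}$$
is a $k$-factor adjustment. We call it *balanced at level $\tau$* if
$$(\Gamma\wedge\tau)_{ii}=1,\qquad i=1,\dots,m.\tag{7}$$
In that case the $a_i$ are its amplifications and $\tilde\Sigma=\Gamma\wedge\tau$.

**Lemma 3.1.** *Equation (7) has a solution for every $\Sigma\succ0$ and $\tau>1$. Moreover, start from $D=I$ and repeat*
$$a_i\leftarrow a_i\big/\sqrt{(\Gamma\wedge\tau)_{ii}},\qquad i=1,\dots,m.\tag{8}$$
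*For $\epsilon\in(0,1)$, all diagonal entries of $\Gamma\wedge\tau$ lie within $\epsilon$ of $1$ at some step numbered at most $4\epsilon^{-2}\log(1/\det\Sigma)$.*

The results below hold for any solution of (7).

### 3.3 Optimality of balanced factors

Let $P$ be the orthogonal projection onto $E=\operatorname{span}(u_1,\dots,u_k)$, the space of standardized loadings.

**Theorem 3.1.** *Suppose a balanced adjustment at level $\tau$ has $k$ factors. Consider any other adjustment of $\Sigma$, with $k'$ factors, amplifications $a_i'$ and residual correlation norm $\tau'$.*

*(a) We have $\|\tilde\Sigma\|\le\tau$, $k<m/\tau$, and $P_{ii}\le1/\tau$ for every $i$.*

*(b) If $k'<k$, then*
$$\tau'>\frac\tau2\qquad\text{and}\qquad \tau'\ge\tau\Big(1-\frac{k'}k\Big).$$

*(c) We have*
$$\sum_{i=1}^m\Big(1-\frac{a_i^2}{a_i'^2}\Big)_+\le k'\tau.$$
*If $\tau'<\tau$, then also $a_i^2/a_i'^2\le(1-\tau'/\tau)^{-1}$ for every $i$.*

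The last bound in (a) is the incoherence that other methods assume. Part (b) says that saving even one factor leaves more than half of the residual norm. It also says that $k\le(1+1/\epsilon)k'$ whenever $\tau\ge(1+\epsilon)\tau'$.

Part (c) shows that little amplification is lost. If $k'\tau=o(m)$, then $a_i\ge(1-o(1))a_i'$ for all but $o(m)$ variables. If also $\tau'=o(\tau)$, the two sets of residual variances agree to relative error $o(1)$ on those variables.

**Corollary 3.1.** *For every $\Sigma\succ0$, every $k$ and every $\epsilon\in(0,1)$, one can compute a $k$-factor adjustment with*
$$\|\tilde\Sigma\|\le(2+\epsilon)\,\tau_k(\Sigma)$$
*using $O\big(\epsilon^{-3}\{1+\log(1/\det\Sigma)\}\log m\big)$ eigendecompositions.*

The next theorem determines what $k$ factors can guarantee. The suprema are over positive definite $m\times m$ correlation matrices, and the infimum is over $k$-factor adjustments.

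**Theorem 3.2.** *For $0\le k\le m-2$,*
$$\sup_\Sigma\tau_k(\Sigma)=\frac m{k+1}.$$
*Moreover, there is an absolute constant $c>0$ such that, whenever $k+1\le cm$,*
$$\frac c{\sqrt{k+1}}\le\sup_\Sigma\ \inf\ \bar\rho(\tilde\Sigma)\le\frac1{\sqrt{k+1}}.$$
*Balanced factors at level $m/(k+1)$ satisfy both upper bounds.*

Thus, with $k\approx m^\kappa$ factors and $0<\kappa<1$, the best exponent that can be guaranteed in (4) is $\tilde\eta=\kappa/2+o(1)$. PFA guarantees no positive exponent. By working with the operator norm, the next section replaces $\tilde\eta$ in (4) by $\kappa$ itself.

## 4 Dependence-adjusted estimator with estimated balanced factors

### 4.1 The adjusted statistics

The factors $W$ are not observed in practice. Take a balanced adjustment at level $\tau$ and put
$$Y=DX,\qquad\theta=D\mu,\qquad H=\sum_{j\le k}\big(1-\sqrt{\tau/\nu_j}\big)u_ju_j^T.$$
Since $(I-H)\Gamma(I-H)=\tilde\Sigma$,
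$$\xi:=(I-H)(Y-\theta)\sim N(0,\tilde\Sigma).$$
Therefore $\theta+\xi$ has exactly the law of the unobservable vector $Z$.

Applying $I-H$ directly to $Y$ would let large signals leak into other coordinates, so we first remove an estimate of them. With $\beta=2\sqrt{\log m}$, define
$$\hat\theta=\arg\min_{\vartheta}\Big\{\tfrac12(Y-\vartheta)^T(I-H)(Y-\vartheta)+2\beta\|\vartheta\|_1\Big\},\qquad \hat z=Y-H(Y-\hat\theta).\tag{9}$$
The objective is strictly convex. Because $H$ and $DL$ have the same range, $\hat z_i=a_i(X_i-b_i^T\hat w)$ for an estimated factor vector $\hat w$. Penalizing mean shifts in this way is a form of Huber regression (She and Owen, 2011). Robust regression on loadings is also used by Fan, Han and Gu (2012) and Wang et al. (2017).

Let $s=\lceil m^{1-\gamma}\rceil$, and let $\Sigma$ vary arbitrarily with $m$. We consider two settings.

**(F)** $I_1$ is any fixed set of size $s$, and $\tau\ge s\log^4m$.

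**(R)** $I_1$ is a uniformly random set of size $s$, independent of $X-\mu$, and $\tau\ge\log^4m$.

In both settings the nonzero means may have any signs and sizes, and may depend on $I_1$.

**Lemma 4.1.** *Write $\hat z=\theta+\xi+y$. Under (F) or (R), with probability tending to one,*
$$\Lambda(y):=\sum_{i=1}^m\min(y_i^2,\beta|y_i|)\le\frac s{\log^2m}.$$

### 4.2 The proportion estimator

Fix a nondecreasing $C^2$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t\in\mathbb T=[\log^{1/4}m,\sqrt{5\log m}\,]\cap\mathbb N$, let
$$f_t(x)=\chi(|x|-t),\qquad \bar f_t=\mathrm E f_t(N(0,1)),\qquad p_t=\mathrm P(|N(0,1)|>t).$$
Our bounding sequence is $c_t=(\log m)\min\{p_t,\sqrt{\tau p_t/m}\}$. Its two terms correspond to the two bounding functions of Jeng (2023). Define
$$\hat\pi=\Big(1-\frac1{\log m}\Big)\max_{t\in\mathbb T}\Big\{\frac1m\sum_{i=1}^mf_t(\hat z_i)-\bar f_t-c_t\Big\}_+.\tag{10}$$

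**Theorem 4.1.** *Consider model (1) under (F) or (R), with $\tau=m^{1-\kappa+o(1)}$ for some $\kappa\in[0,1]$. Then $\mathrm P(\hat\pi<\pi)\to1$.*

*Suppose also that $a_i|\mu_i|\ge\sqrt{2\bar h\log m}$ for all but $o_p(s)$ indices $i\in I_1$, where $\bar h$ is a constant satisfying*
$$\bar h>[\gamma-(\kappa-\gamma)_+]_+.\tag{11}$$
*Then $\mathrm P((1-\epsilon)\pi<\hat\pi<\pi)\to1$ for every constant $\epsilon>0$.*

There is no condition on the loadings or on $a_{\max}$. Under (R), the level can be chosen without knowing $\gamma$ or the signal strength.

**Corollary 4.1.** *Assume (R) with $\tau=\log^4m$. Let $|\mu_i|\ge\sqrt{2h\log m}$ on $I_1$, where $h=h_m$ may tend to zero. Suppose that some adjustment of $\Sigma$, with $k'=o(m/\log^4m)$ factors, satisfies*
$$\liminf_{m\to\infty}\ (a'_{\min})^2h>[2\gamma-1]_+.\tag{12}$$
*Then $\mathrm P((1-\epsilon)\pi<\hat\pi<\pi)\to1$ for every constant $\epsilon>0$.*

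Condition (12) is (4) at its most favorable value, $\tilde\eta=1$. The competing factors need not be principal, and their residuals may be strongly dependent. The estimator uses neither those factors nor their number. In this sense the choice of $k$ disappears for randomly located signals.

For fixed locations, the restriction on $\tau$ in (F) is necessary up to the logarithm. The obstruction is a signal that fills a correlated block, a phenomenon studied for detection by Kotekal and Gao (2021).

**Proposition 4.1.** *Let $1<\tau<s\le m/2$, $M>0$ and $\epsilon>0$. There are a matrix $\Sigma$, a balanced adjustment at level $\tau$, and two mean vectors with $s$ and $2s$ signals, such that every signal has $a_i\mu_i=M$ and the two laws of $X$ are within $\epsilon$ in total variation.*

### 4.3 Algorithm and implementation

**Algorithm 1** (Balanced factor proportion estimator)

1. **Input:** $X$, $\Sigma$ and a level $\tau$.
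2. Solve (7) by iterating (8).
3. Form $H$ from the eigenvalues of $D\Sigma D$ above $\tau$.
4. Solve the Lasso problem in (9) and compute $\hat z$.
5. **Output:** $\hat\pi$ from (10).

The results of this section refer to an exact solution of (7). None of their bounds involves the smallest eigenvalue of $\Sigma$. A singular matrix can therefore be handled by adding arbitrarily little independent noise to $X$ and restandardizing.

## 5 Analytical evaluation

Suppose $\Sigma$ consists of equicorrelated blocks of size $n$ and correlation $\rho\in(0,1)$, with $1+(n-1)\rho>\tau$. Then (7) is solved by
$$a_i^2=\frac{n-\tau}{(n-1)(1-\rho)}.\tag{13}$$
To verify this, note that $a_i>1$, so each block of $\Gamma$ has one eigenvalue above $\tau$. Its other eigenvalues equal $(n-\tau)/(n-1)<1$. The clipped block therefore has constant diagonal and trace $n$.

Table 1 compares the two adjustments on this and three other structures. Its first PFA entry is from Table 1 of Bai and Jeng (2025).

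**Table 1.** Principal and balanced factors.

| Structure | Principal factors | Balanced factors |
|---|---|---|
| $\Sigma_{ij}=0.2^{\lvert i-j\rvert}$, $m=2000$ | 75 factors lower the dependence exponent from 0.95 to 0.78 | $\lVert\Sigma\rVert\le1.5$, so $D=I$ and $k=0$ for $\tau\ge1.5$ |
| Blocks, $n\to\infty$ | One factor per block, $a_i^2\sim1/(1-\rho)$ | The same, when $\tau=o(n)$ |
| Proposition 3.1(i) | $\lVert\tilde\Sigma\rVert\ge m-k$ | $\lVert\tilde\Sigma\rVert\le2$ with one factor |
| Proposition 3.1(ii) | $\lVert\tilde\Sigma\rVert\ge m/8$ | $\lVert\tilde\Sigma\rVert\le m/(k+1)$ with $k$ factors |

## 6 Conclusion

The bound $m/(k+1)$, elementary for residual covariances, also holds for residual correlations when the factors are balanced. The same factors are nearly optimal for each matrix, retain nearly all the amplification of much smaller factor models, and can be estimated from the test statistics.

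We do not know whether another efficient method improves the constant 2. The signal strength condition (11) is proved only to be sufficient, and for equal signals under independence weaker conditions are known (Cai, Jin and Low, 2007). The lower bound property of $\hat\pi$ is asymptotic, its logarithmic factors were chosen for the proofs, and we have not assessed it by simulation.

## 7 Appendix: Proofs of the theoretical results

Below, $C$ denotes a constant that may change from line to line, and $e_i$ is the $i$th coordinate vector.

### 7.1 Preliminary lemmas

We use the following standard facts (Ledoux and Talagrand, 1991; Vershynin, 2018).

**(T1)** An $\ell$-Lipschitz function of a standard normal vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\ell^2)}$.

**(T2)** Let $S$ contain each index independently with probability $p$, let $\varepsilon_i$ be independent random signs, and let $\mathcal Y\subset\mathbb R^m$ be bounded. Symmetrization and contraction give
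$$\mathrm E\sup_{y\in\mathcal Y}\sum_{i\in S}|y_i|\le p\sup_{y\in\mathcal Y}\|y\|_1+2\,\mathrm E\sup_{y\in\mathcal Y}\sum_{i\in S}\varepsilon_iy_i.$$

**(T3)** For $m$ i.i.d. observations and a class of sets of VC dimension $d$, the expected largest difference between frequency and probability is at most $C\sqrt{d/m}$.

**(T4)** An $m\times r$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt r$.

**Lemma 7.1.** *Let $\xi\sim N(0,R)$ for a correlation matrix $R$. For bounded measurable $g$ and $w\in\mathbb R^m$,*
$$\operatorname{Var}\sum_iw_ig(\xi_i)\le\|R\|\,\|w\|_2^2\operatorname{Var}g(\xi_1).$$

**Proof.** Let $g_n$ be the normalized Hermite coefficients of $g$. The variance equals $\sum_{n\ge1}g_n^2\,w^TR^{\circ n}w$, where $\circ$ is the entrywise product. By the Schur product theorem, $(\|R\|I-R)\circ R^{\circ(n-1)}\succeq0$. Hence $R^{\circ n}\preceq\|R\|I$. ∎

### 7.2 Proof of Proposition 3.1

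(i) The defining decomposition has a diagonal residual, so $\tau_1(\Sigma)=1$. Fix $m$ and let $\epsilon\to0$, so that $v\to\mathbf 1$.

For $1\le j\le m$, put $\Sigma_j=vv^T+\sum_{l<j}\epsilon^le_le_l^T$. This matrix has rank $j$, and its $j$th eigenvalue is at least a constant times $\epsilon^{j-1}$. The remainder $\Sigma-\Sigma_j$ is positive semidefinite with norm $\epsilon^j$. Weyl's inequality gives $\lambda_{j+1}/\lambda_j\to0$ for $j<m$. By the Davis–Kahan theorem, the span of the first $j$ eigenvectors converges to $\operatorname{span}(\mathbf 1,e_1,\dots,e_{j-1})$.

Taking $j=k$ and $j=k+1$ shows that $A/\lambda_{k+1}\to gg^T$, where $g$ is a unit vector proportional to $(m-k)e_k-e_{k+1}-\dots-e_m$. The block of $\tilde\Sigma$ on the indices $k,\dots,m$ thus converges to a correlation matrix of rank one. That matrix has norm $m-k+1$.

(ii) The eigenvalues are proportional to $2^{-|l|}$ for $|l|\le n$, so $\sum_{j>k}\lambda_j\le4\lambda_{k+1}$. Every unit eigenvector is a sinusoid of a single frequency, with squared entries at most $2/m$. Hence $A_{ii}\le8\lambda_{k+1}/m$ and $\|\tilde\Sigma\|\ge a_{\min}^2\|A\|\ge m/8$. Now apply (5). ∎

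### 7.3 Proof of Lemma 3.1

Let $F(x)=x$ for $0<x\le\tau$, and $F(x)=\tau+\tau\log(x/\tau)$ for $x>\tau$. This function is increasing, concave and continuously differentiable. It satisfies
$$xF'(x)=\min(x,\tau),\qquad 1+\log x\le F(x)\le x.$$
With $w_i=a_i^2$, define
$$G(w)=\operatorname{tr}F(\Gamma)=\operatorname{tr}F\big(\Sigma^{1/2}\operatorname{diag}(w)\Sigma^{1/2}\big),\qquad J(w)=G(w)-\sum_i\log w_i.$$
The trace of a concave function of a symmetric matrix is concave, so $G$ is concave in $w$. For $V=D\Sigma^{1/2}$, differentiation gives
$$w_i\,\partial_iG=[VF'(V^TV)V^T]_{ii}=[\Gamma F'(\Gamma)]_{ii}=(\Gamma\wedge\tau)_{ii}=:r_i.$$

Since $\Gamma\succeq\lambda_m\operatorname{diag}(w)$, we have $J(w)\ge\sum_i\{F(\lambda_mw_i)-\log w_i\}$. Each summand tends to infinity as $w_i\to0$, and also as $w_i\to\infty$ because $\tau>1$. Hence $J$ has a minimizer in $(0,\infty)^m$. At the minimizer all $r_i$ equal $1$, which is (7).

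The update (8) is $w_i'=w_i/r_i$. By concavity of $G$,
$$J(w')-J(w)\le\sum_i\Big\{\frac{r_i}{w_i}(w_i'-w_i)+\log r_i\Big\}=-\sum_i(r_i-1-\log r_i).$$
If some $|r_i-1|>\epsilon$, then $J$ falls by at least $\epsilon^2/4$. The bounds on $F$ give $J(\mathbf 1)\le m$ and $J\ge m+\log\det\Sigma$. The bound on the number of steps follows. ∎

### 7.4 Proof of Theorem 3.1

Put $x_i=\tau P_{ii}$ and $v_i=\Gamma^{1/2}e_i$. Since $\tilde\Sigma=\tau P+(I-P)\Gamma$, equation (7) reads
$$\|(I-P)v_i\|_2^2=1-x_i.\tag{14}$$
In particular $P_{ii}\le1/\tau$. Taking traces gives $m=k\tau+\sum_{j>k}\nu_j$. As $\tau>1$, the last sum is nonempty and positive, so $k<m/\tau$. Clearly $\|\tilde\Sigma\|\le\tau$, and (a) is proved.

Let $A'$ be the residual covariance of the other adjustment, and put $B=DA'D$. Then
$$0\preceq B\preceq\Gamma,\qquad \operatorname{rank}(\Gamma-B)\le k',\qquad B_{ii}=\frac{a_i^2}{a_i'^2},\qquad\|B\|\le\tau'\max_iB_{ii}.\tag{15}$$

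*Step 1: an upper bound on $B_{ii}$.* Split $e_i$ into $Pe_i$ and $(I-P)e_i$. Using $B\preceq\Gamma$ and (14) on the second part,
$$\sqrt{B_{ii}}\le\|B^{1/2}Pe_i\|_2+\|B^{1/2}(I-P)e_i\|_2\le\sqrt{\|B\|x_i/\tau}+\sqrt{1-x_i}.$$
Cauchy–Schwarz now gives
$$B_{ii}\le1+\|B\|/\tau.\tag{16}$$
Together with (15), this yields $(1-\tau'/\tau)\max_iB_{ii}\le1$, the second claim of (c).

If $k'<k$, then $E$ contains a unit vector $u$ in the kernel of $\Gamma-B$. Hence $\|B\|\ge u^T\Gamma u>\tau$. By (15) and (16),
$$\tau'\ge\frac{\|B\|}{1+\|B\|/\tau}>\frac\tau2,$$
which is the first claim of (b).

*Step 2: a lower bound on $B_{ii}$.* Let $M=\Gamma^{-1/2}B\Gamma^{-1/2}$, and let $N$ be the range of $I-M$. Then $0\preceq M\preceq I$, $\dim N\le k'$, and $M$ is the identity on $N^\perp$. Therefore
$$B_{ii}=v_i^TMv_i\ge\operatorname{dist}(v_i,N)^2.$$
The contraction $T=\tilde\Sigma^{1/2}\Gamma^{-1/2}$ maps $v_i$ to the unit vector $\tilde\Sigma^{1/2}e_i$. Let $\Pi$ be the orthogonal projection onto $TN$, and put $x_i'=\|\Pi Tv_i\|_2^2$. Then
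$$B_{ii}\ge\operatorname{dist}(Tv_i,TN)^2=1-x_i',\qquad\sum_ix_i'=\operatorname{tr}(\Pi\tilde\Sigma)\le k'\tau.\tag{17}$$
This proves the first claim of (c).

*Step 3: the second claim of (b).* The Gram matrix of the unit vectors $q_i=M^{1/2}v_i/\sqrt{B_{ii}}$ is the other residual correlation matrix. Hence $\|\sum_iq_iq_i^T\|=\tau'$. Let $Q$ be the orthogonal projection onto $M^{1/2}E$, which has dimension at most $k$. Since $M^{1/2}$ is a contraction, (14) gives
$$1-\|Qq_i\|_2^2\le(1-x_i)/B_{ii}.$$
If $x_i>x_i'$, then $x_i'<1$, and (17) yields
$$\|Qq_i\|_2^2\ge\frac{x_i-x_i'}{1-x_i'}\ge x_i-x_i'.$$
The resulting bound $\|Qq_i\|_2^2\ge x_i-x_i'$ is trivial when $x_i\le x_i'$. Summing over $i$ gives $k\tau'\ge k\tau-k'\tau$. ∎

### 7.5 Proof of Corollary 3.1

Put $\epsilon'=\epsilon/20$. For a given $\tau$, run (8) until every $r_i=(\Gamma\wedge\tau)_{ii}$ is within $\epsilon'$ of $1$. The adjustment (6) then has $\|\tilde\Sigma\|\le\tau/(1-\epsilon')$.

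In Step 1 above, the right side of (14) becomes $r_i-x_i$, so (16) becomes $B_{ii}\le r_i(1+\|B\|/\tau)$. Consequently, if this adjustment has more than $k$ factors, then $\tau\le2(1+\epsilon')\tau_k(\Sigma)$.

Try $\tau=2(1+\epsilon')^j$ for $j=0,1,\dots$, and stop at the first level that gives at most $k$ factors. Since $1\le\tau_k(\Sigma)\le m$, this takes $O(\epsilon^{-1}\log m)$ levels and ends with $\tau\le2(1+\epsilon')^2\tau_k(\Sigma)$. Finally, $2(1+\epsilon')^2/(1-\epsilon')\le2+\epsilon$, and Lemma 3.1 bounds the work at each level. ∎

### 7.6 Proof of Theorem 3.2

The upper bounds follow from Theorem 3.1(a) with $\tau=m/(k+1)$, together with (5).

For the lower bounds, let $r=k+1$. Take $V\in\mathbb R^{m\times r}$ with rows $v_i^T$, any $r$ of which are linearly independent. Rescaling the variables does not change the set of attainable residual correlation matrices, so we may work with the covariance $VV^T+\epsilon I$.

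Choose any $k$-factor adjustments along a sequence $\epsilon\to0$, and pass to a subsequence on which the residual covariances converge to some $A$. It suffices to prove the bounds in this limit. We have $0\preceq A\preceq VV^T$ and $\operatorname{rank}(VV^T-A)\le k$. Hence $A=VMV^T$ for some $M\succeq0$ of rank $q\in\{1,\dots,r\}$. The residual correlations converge to those of $A$ on the indices where $A_{ii}>0$.

*The operator norm.* If $A_{ii}=0$, then $v_i\in\ker M$. This holds for at most $r-q$ indices. On the other indices, the limiting correlation matrix has rank $q$ and trace at least $m-r+q$. Its norm is therefore at least $(m-r+q)/q\ge m/r$.

*The mean absolute correlation.* Draw $V$ with independent standard normal entries. For a unit vector $x$, the slab $\{v:|v^Tx|\le0.1\}$ has probability below $0.08$, and such slabs have VC dimension $O(r)$. Suppose $r/m$ is a small enough constant. By (T3), (T4) and Markov's inequality, we can fix $V$ in general position such that $\|V\|\le4\sqrt m$ and every slab contains at most $m/4$ rows. Then, with $c_1=1/40$,
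$$\sum_{i\in S}|v_i^Tx|\ge c_1m\|x\|_2\qquad\text{for all }x\in\mathbb R^r\text{ and all }|S|\ge m/2.\tag{18}$$

Since $\operatorname{tr}A\le16m\operatorname{tr}M$, the set $S=\{i:A_{ii}\le32\operatorname{tr}M\}$ has at least $m/2$ elements. Let $g\sim N(0,I_r)$. Applying (18) twice,
$$\sum_{i,j\in S}|A_{ij}|\ge c_1m\sum_{i\in S}\|Mv_i\|_2\ge c_1m\,\mathrm E\sum_{i\in S}|v_i^TMg|\ge c_1^2m^2\,\mathrm E\|Mg\|_2.$$
Hölder's inequality and $\mathrm E\|Mg\|_2^4\le3\|M\|_F^4$ give
$$\mathrm E\|Mg\|_2\ge\|M\|_F/2\ge\operatorname{tr}M/(2\sqrt r).$$
Rows with $A_{ii}=0$ contribute nothing to the double sum. For the other $i,j\in S$, the limiting correlation is at least $|A_{ij}|/(32\operatorname{tr}M)$ in absolute value. Hence $\liminf\bar\rho(\tilde\Sigma)\ge c_1^2/(64\sqrt r)$. ∎

### 7.7 Proof of Lemma 4.1

Put $\delta=\log^{-2}m$ and $\Delta=\hat\theta-\theta$. By (9), $y=H\Delta$, so $y\in E$.

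Let $\psi$ clip each coordinate to $[-2\beta,2\beta]$. The optimality conditions in (9) say that $\hat z-\hat\theta=(I-H)(Y-\hat\theta)$ is a subgradient of $2\beta\|\cdot\|_1$ at $\hat\theta$. Equivalently, $\hat z-\hat\theta=\psi(\hat z)$, that is,
$$\Delta=\xi+y-\psi(\hat z).\tag{19}$$
Since $H^2\preceq H$,
$$y^T\{\psi(\hat z)-\xi\}=y^T(y-\Delta)=\Delta^T(H^2-H)\Delta\le0.$$

Work on the event $\|\xi\|_\infty\le\beta$, whose probability is at least $1-1/m$. For $i\notin I_1$, the $i$th term on the left is at least $\min(y_i^2,\beta|y_i|)$. For $i\in I_1$, it is at least $-3\beta|y_i|$. Therefore
$$\Lambda(y)\le4\beta\sum_{i\in I_1}|y_i|.\tag{20}$$

Let $\mathcal Y=\{x\in E:\Lambda(x)\le\delta s\}$. We claim that
$$U:=\frac\beta{\delta s}\sup_{x\in\mathcal Y}\sum_{i\in I_1}|x_i|=o_p(1).\tag{21}$$
This suffices. If $\Lambda(y)>\delta s$, choose $\alpha\in(0,1)$ with $\Lambda(\alpha y)=\delta s$. Then (20) gives $\delta s\le\alpha\Lambda(y)\le4U\delta s$, which forces $U\ge1/4$.

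To prove (21), split $x\in\mathcal Y$ as $x^{(1)}+x^{(2)}$, where $x^{(2)}$ keeps the coordinates with $|x_i|>\beta$. Then $\|x^{(1)}\|_2^2\le\delta s$ and $\|x^{(2)}\|_1\le\delta s/\beta$. As $x=Px$, every $g\in\mathbb R^m$ satisfies
$$g^Tx\le\|Pg\|_2\sqrt{\delta s}+\|Pg\|_\infty\,\delta s/\beta.\tag{22}$$

*Setting (F).* Take $g_i=\operatorname{sign}(x_i)$ on $I_1$ and $g_i=0$ elsewhere. Theorem 3.1(a) implies $|P_{ij}|\le1/\tau$. Thus $\|Pg\|_\infty\le s/\tau$ and $\|Pg\|_2^2=g^TPg\le s^2/\tau$. By (22),
$$U\le\beta\sqrt{s/(\tau\delta)}+s/\tau\to0.$$

*Setting (R).* Let $S$ contain each index independently with probability $2\pi$. Then $|S|\ge s$ with probability tending to one, and on that event we may draw $I_1$ as a uniform subset of $S$. It is therefore enough to prove (21) with $S$ in place of $I_1$.

Put $g_i=\varepsilon_i\mathbb I\{i\in S\}$. Then $\mathrm E\|Pg\|_2^2=2\pi k\le2s/\tau$. Each $(Pg)_j$ is sub-Gaussian with variance proxy $\sum_iP_{ji}^2\le1/\tau$, so $\mathrm E\|Pg\|_\infty\le\sqrt{2\log(2m)/\tau}$. Also $\|x\|_1\le\sqrt{m\delta s}+\delta s/\beta$ on $\mathcal Y$. By (T2) and (22), the quantity in question has expectation at most
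$$C\Big(\beta\sqrt{\pi/\delta}+\pi+\frac\beta{\sqrt{\tau\delta}}+\sqrt{\frac{\log m}\tau}\Big)\to0.\qquad∎$$

### 7.8 Proof of Theorem 4.1

Keep the notation of Section 7.7. With probability tending to one, $\|\xi\|_\infty\le\beta$ and $\Lambda(y)\le\delta s$. The pathwise bounds below refer to this event. Note that $\xi$ is independent of $I_1$.

*Step 1: null fluctuations.* Since $0\le f_t(x)\le\mathbb I\{|x|>t\}$, Lemma 7.1 gives
$$\mathrm E\Big|\frac1m\sum_if_t(\xi_i)-\bar f_t\Big|\le\min\{2p_t,\sqrt{\tau p_t/m}\}\le\frac{2c_t}{\log m}.$$
We have $|\mathbb T|\le\sqrt{5\log m}$. By Markov's inequality and a union bound, with probability tending to one,
$$\Big|\frac1m\sum_if_t(\xi_i)-\bar f_t\Big|\le c_t\qquad\text{for all }t\in\mathbb T.\tag{23}$$

*Step 2: the effect of estimating the factors.* We show that
$$\max_{t\in\mathbb T}\Big|\sum_i\{f_t(\xi_i+y_i)-f_t(\xi_i)\}\Big|=O_p(\delta s).\tag{24}$$
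The first two derivatives of $f_t$ are bounded uniformly in $t$. The sum therefore differs from its linear term by at most $C\sum_i\min(y_i^2,|y_i|)\le C\Lambda(y)$. The linear term equals $\zeta_t^T\Delta$, where $\zeta_t=Hf_t'(\xi)$ and $f_t'$ acts coordinatewise.

By (19), $|\Delta_i|\le3\beta+|y_i|$ on $I_1$, and $|\Delta_i|\le(|y_i|-\beta)_+$ elsewhere. Thus $|\Delta_i|\le4\beta\,\mathbb I\{i\in I_1\}+|y_i^{(2)}|$, and
$$|\zeta_t^T\Delta|\le4\beta\sum_{j\in I_1}|\zeta_{tj}|+\|\zeta_t\|_\infty\,\delta s/\beta.\tag{25}$$

Because $f_t'$ is odd, $\mathrm E\zeta_{tj}=0$. Because $H^2\preceq P$, each row of $H$ has squared norm at most $1/\tau$. Lemma 7.1 then gives
$$\mathrm E\zeta_{tj}^2\le Cp_t\le Ce^{-\sqrt{\log m}/2}.$$
The first term of (25), summed over $t\in\mathbb T$, has expectation at most $Cs(\log m)e^{-\sqrt{\log m}/4}=o(\delta s)$.

For the second term, write $\xi=\tilde\Sigma^{1/2}g$ with $g$ standard normal. As a function of $g$, the variable $\zeta_{tj}$ has Lipschitz constant at most $\sqrt\tau\,\|\chi''\|_\infty/\sqrt\tau=\|\chi''\|_\infty$. By (T1), $\max_t\|\zeta_t\|_\infty=O_p(\beta)$. This proves (24).

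*Step 3: counting the signals.* Let $N_t=\sum_{i\in I_1}\{f_t(\hat z_i)-f_t(\xi_i+y_i)\}$. By (23) and (24), uniformly in $t\in\mathbb T$,
$$\frac{N_t}m-2c_t-O_p(\delta\pi)\le\frac1m\sum_if_t(\hat z_i)-\bar f_t-c_t\le\frac{N_t}m+O_p(\delta\pi).\tag{26}$$
Since $N_t\le s$ and $\delta=o(1/\log m)$, the upper bound gives $\mathrm P(\hat\pi<\pi)\to1$.

Under (11), choose $q$ with $[\gamma-(\kappa-\gamma)_+]_+<q<\min(\bar h,1)$. Take $t=\lceil\sqrt{2q\log m}\rceil$, which lies in $\mathbb T$ for large $m$. As $q>\min(\gamma,2\gamma-\kappa)$,
$$c_t=m^{-\max\{q,(q+\kappa)/2\}+o(1)}=o(\pi).$$
All but $o_p(s)$ signals satisfy $|\theta_i|\ge\sqrt{2\bar h\log m}$, $|\xi_i|\le\log^{1/4}m$ and $|y_i|\le1$. For large $m$, each of these contributes exactly $1$ to $N_t$, and every other signal contributes at least $-1$. Hence $N_t=s(1-o_p(1))$, and the lower bound in (26) completes the proof. ∎

### 7.9 Proof of Corollary 4.1

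By (12), there are constants $\epsilon'\in(0,1)$ and $\bar h>[2\gamma-1]_+$ such that $(1-\epsilon')(a'_{\min})^2h\ge\bar h$ for large $m$. By Theorem 3.1(c), at most $k'\tau/\epsilon'=o(m)$ indices have $a_i^2<(1-\epsilon')a_i'^2$. The random set $I_1$ contains $o_p(s)$ of them. Theorem 4.1 now applies with $\kappa=1$. ∎

### 7.10 Proof of Proposition 4.1

Let $\Sigma$ have two equicorrelated blocks of size $s$ and correlation $\rho$, with all other variables independent. For $\rho$ near $1$, equation (7) is solved by $a_i=1$ outside the blocks and by the value $a$ from (13), with $n=s$, inside them.

Place the mean $M/a$ either on the first block only or on both blocks. The squared Mahalanobis distance between the two mean vectors is
$$\frac{sM^2}{a^2\{1+(s-1)\rho\}}.$$
It tends to zero as $\rho\to1$, because $a\to\infty$. Hence so does the total variation distance. ∎
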